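# A Short Proof that HSVI Solves zero-sum Partially Observable Stochastic Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Delage, Buffet, Dibangoye and Saffidine extended heuristic search value iteration (HSVI) to general 2-player zero-sum partially observable stochastic games (zs-POSGs). Their main theorem states that the algorithm reaches an $\epsilon$-Nash equilibrium in finite time. Their analysis develops a theory of the optimal values of subgames, then covers occupancy space with balls, one depth after another. We show that neither step is needed. Our proof observes that (i) each stored bound is a guarantee for the strategy stored with it, (ii) the stored data lie in a compact set, so that a long enough run has an iteration storing only near-copies of older data, and (iii) such an iteration brings the gap at the root down to $\epsilon$. The proof also lifts the upper limit on the algorithm's radius parameter. It applies to the algorithm that the original proof analyzes, which performs one update missing from the printed pseudo-code. An example shows that the theorem fails without this update.

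## 1 Introduction

In a zs-POSG, two opponents control a hidden Markov process, each seeing only her own actions and observations. We consider a finite horizon and look for strategies from which neither player can gain more than $\epsilon$ by deviating.

One way to find them is to solve a sequence-form linear program [Koller et al., 1996]. A second is regret minimization [Zinkevich et al., 2007]. A third is to grow a set of candidate strategies for each player, as double-oracle methods do [McMahan et al., 2003; Bošanský et al., 2014].

Heuristic search reached these games later. HSVI was designed for POMDPs [Smith and Simmons, 2005], then adapted to games with special observation structures [Horák et al., 2017; Horák and Bošanský, 2019]. Building on the concavity and convexity results of Wiggers et al. [2016], Delage et al. [2021, 2022] proposed a version for arbitrary zs-POSGs, called zs-oMG-HSVI. Its finite-time convergence is Theorem 3.9 of the latter paper, which we call [DBDS].¹ Subsequent work analyzes other algorithms, based on point-based value iteration [Escudie et al., 2025, 2026], and we know of no different proof of that theorem. We give one that

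1. never refers to the optimal value of a subgame,
2. applies compactness to what the algorithm stores, rather than to the states it visits, and
3. needs no game-theoretic result beyond the minimax theorem.

Section 2 recalls the model, along with the bounds and operators of [DBDS]. Section 3 shows that these bounds certify their strategies (Sec. 3.1) and that the algorithm stops (Sec. 3.2). Section 4 compares the argument with earlier ones, in particular the cutting-plane and double-oracle arguments that it borrows from. The deferred proofs are given in full in the appendix.

¹ Numbering and comments refer to the arXiv version of October 2022. We have not compared it with the journal text.

## 2 Background

Apart from notation, everything in this section comes from [DBDS] and the works it builds on.

### 2.1 zs-POSGs

**Definition 2.1.** A zs-POSG consists of

- finite sets $\mathcal S$ of states, $\mathcal A^i$ of actions and $\mathcal Z^i$ of observations ($i=1,2$);
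- probabilities $P^{z}_{a}(s'|s)$ of reaching $s'$ and emitting $z=(z^1,z^2)$ when $a=(a^1,a^2)$ is played in $s$;
- a reward $r(s,a)$, with extreme values $r_{\min}$ and $r_{\max}$;
- a horizon $H\ge1$, a discount factor $\gamma\in[0,1]$, and an initial distribution $b_0$ on $\mathcal S$.

At time $\tau$, player $i$ knows her *history* $\theta^i\in\Theta^i_\tau=(\mathcal A^i\times\mathcal Z^i)^\tau$. A *decision rule* $\beta^i_\tau$ maps these histories to distributions on $\mathcal A^i$. A *behavioral strategy* from time $\tau$ is a sequence $\beta^i_{\tau:}=(\beta^i_\tau,\dots,\beta^i_{H-1})$. By a *strategy* we mean a private lottery over finitely many behavioral strategies. Such a lottery can be converted into an equivalent behavioral strategy (App. A.2).

Player 1 maximizes the expected discounted sum of rewards, and player 2 minimizes it. The max-min value is written $V^*_0$. A pair of strategies is an *$\epsilon$-Nash equilibrium strategy profile* ($\epsilon$-NES) if no unilateral deviation gains more than $\epsilon$.

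We use the minimax theorem [von Neumann, 1928] in the following form: a bilinear function on a product of two nonempty polytopes has a saddle point, so its max-min equals its min-max.

### 2.2 Occupancy States

An *occupancy state* at depth $\tau$ is a distribution $\sigma$ on joint histories $\theta\in\Theta^1_\tau\times\Theta^2_\tau$ [Dibangoye et al., 2016]. At depth $0$ there is only one, $\sigma_0$.

Let $b(s|\theta)$ be the posterior on states given by Bayesian filtering. It does not depend on the strategies, and we fix it arbitrarily when $\theta$ is impossible. A pair of decision rules yields the next occupancy state and the expected reward:

$$
\begin{aligned}
T(\sigma,\beta^1,\beta^2)(\theta,a,z)&=\sigma(\theta)\,\beta^1(a^1|\theta^1)\,\beta^2(a^2|\theta^2)\sum_{s,s'}b(s|\theta)P^z_a(s'|s),\\
r(\sigma,\beta^1,\beta^2)&=\sum_{\theta,a}\sigma(\theta)\,\beta^1(a^1|\theta^1)\,\beta^2(a^2|\theta^2)\sum_s b(s|\theta)\,r(s,a).
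\end{aligned}\tag{1}
$$

The expected return of a fixed profile is given by $V_H=0$ and

$$
V_\tau(\sigma,\beta^1_{\tau:},\beta^2_{\tau:})=r(\sigma,\beta^1_\tau,\beta^2_\tau)+\gamma V_{\tau+1}\big(T(\sigma,\beta^1_\tau,\beta^2_\tau),\beta^1_{\tau+1:},\beta^2_{\tau+1:}\big).\tag{2}
$$

It extends to lotteries by averaging. By induction, $V_\tau$ is linear in $\sigma$ and lies in $[h_\tau r_{\min},h_\tau r_{\max}]$, where $h_\tau=\sum_{t=0}^{H-\tau-1}\gamma^t$. We fix constants $\lambda_\tau\ge\frac12h_\tau(r_{\max}-r_{\min})$, with $\lambda_H=0$.

A *marginal term* $m$ is a distribution on $\Theta^1_\tau$. A *conditional term* $c$ gives a distribution $c(\cdot|\theta^1)$ on $\Theta^2_\tau$ for each $\theta^1$. Their product $mc$ is an occupancy state. Conversely, every $\sigma$ factors as $\sigma^m\sigma^c$, where $\sigma^c(\cdot|\theta^1)$ may be chosen freely when $\sigma^m(\theta^1)=0$.

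### 2.3 Bounds and Their Operators

We describe the upper bounds. The lower bounds, written with underlines, are the negated upper bounds of the game with the players exchanged and reward $-r$. Every statement about upper bounds therefore has a mirror image.

**Bounding value functions.** A *tuple* $k=\langle c,\nu,\psi\rangle$ at depth $\tau$ holds a conditional term, a vector $\nu\in\mathbb R^{\Theta^1_\tau}$, and a strategy of player 2 from time $\tau$. It defines the function

$$
f_k(\sigma)=\sigma^m\cdot\nu+\lambda_\tau\|\sigma-\sigma^m c\|_1.\tag{3}
$$

At depth $H$ we only use the *null tuple*, for which $\nu=0$ and $f_k=0$.

A *response* $w=\langle\beta^2,k\rangle$ at depth $\tau$ holds a decision rule of player 2 and a tuple at depth $\tau+1$. It defines

$$
Q_w(\sigma,\beta^1)=r(\sigma,\beta^1,\beta^2)+\gamma f_k\big(T(\sigma,\beta^1,\beta^2)\big).\tag{4}
$$

The algorithm keeps finite sets $\overline{\mathcal J}_\tau$ of tuples and $\overline{\mathcal I}_\tau$ of responses. Its bounds are

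$$
\overline V_\tau=\min_{k\in\overline{\mathcal J}_\tau}f_k,\qquad \overline W_\tau=\min_{w\in\overline{\mathcal I}_\tau}Q_w.
$$

**Action selection and backup.** In $T(mc,\beta^1,\beta^2)$, the row indexed by $(\theta^1,a^1,z^1)$ is proportional to $m(\theta^1)\beta^1(a^1|\theta^1)$. Moreover, $f_k$ is a sum of positively homogeneous functions of the rows. Hence

$$
Q_w(mc,\beta^1)=\sum_{\theta^1,a^1}m(\theta^1)\,\beta^1(a^1|\theta^1)\,M^c(\theta^1,a^1,w),
$$

where $M^c(\theta^1,a^1,w)$ is the value of the left side when $m$ is concentrated on $\theta^1$ and $\beta^1$ plays $a^1$. Selecting a rule that maximizes $\overline W_\tau(\sigma,\cdot)$ is thus a linear program (LP).

Now let $c=\sigma^c$. For a distribution $\psi$ on $\overline{\mathcal I}_\tau$, put $\nu_\psi(\theta^1)=\max_{a^1}\sum_w\psi(w)M^c(\theta^1,a^1,w)$. Then

$$
m\cdot\nu_\psi=\max_{\beta^1}\sum_w\psi(w)\,Q_w(mc,\beta^1)\qquad\text{for every } m.\tag{5}
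$$

The dual LP finds a $\psi$ minimizing $\sigma^m\cdot\nu_\psi$, and $\mathrm{Backup}_\tau(\sigma)$ returns $k=\langle c,\nu_\psi,\psi\rangle$. Here $\psi$ is read as a strategy: draw $w$ from $\psi$, play its decision rule, then follow the strategy in its tuple. By (5) and the minimax theorem,

$$
f_k(\sigma)=\sigma^m\cdot\nu_\psi=\max_{\beta^1}\overline W_\tau(\sigma,\beta^1).\tag{6}
$$

**Initialization.** For $\tau<H$, let $k_\tau$ hold the conditional term reached under uniform play, the constant vector $h_\tau r_{\max}$, and the uniform strategy. Set $\overline{\mathcal J}_\tau=\{k_\tau\}$. Set $\overline{\mathcal I}_\tau=\{\langle\text{uniform rule},k_{\tau+1}\rangle\}$ for $\tau<H-1$, and $\overline{\mathcal I}_{H-1}=\emptyset$.

**Note.** We settle four details of [DBDS] as follows.

- A response there stores the conditional term at depth $\tau$ and recomputes the next one from it. We store the result.
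- In (4), $\gamma$ multiplies the norm too, as in its App. D.2.2.
- The dual LP has one auxiliary variable per history $\theta^1$, where its Eq. (7) prints a single one.
- Its initial constant $(H-\tau)r_{\max}$ equals ours when $\gamma=1$, but can be too small when $\gamma<1$ and $r_{\max}<0$. In all other cases, either constant works below.

## 3 Theoretical Contributions

We first show that the bounds are guarantees for explicit strategies (Sec. 3.1), then that the search brings them within $\epsilon$ of each other (Sec. 3.2).

### 3.1 From Bounds to Strategies

#### 3.1.1 Updates

When a trajectory stops at $\sigma$, the current bound at $\sigma$ must be handed to the previous depth as a tuple. Let $\tilde k=\langle\tilde c,\tilde\nu,\psi\rangle\in\overline{\mathcal J}_\tau$ attain $\overline V_\tau(\sigma)$, and let $c=\sigma^c$. The operator $\mathrm{Lookup}_\tau(\sigma)$ returns $k=\langle c,\nu,\psi\rangle$, where

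$$
\nu(\theta^1)=\tilde\nu(\theta^1)+\lambda_\tau\|c(\cdot|\theta^1)-\tilde c(\cdot|\theta^1)\|_1 .
$$

By (3),

$$
m\cdot\nu=f_{\tilde k}(mc)\ \text{ for every } m,\qquad\text{and in particular }\ f_k(\sigma)=\overline V_\tau(\sigma).\tag{7}
$$

After initialization, the sets change in only two ways:

- $\overline{\mathcal J}_\tau$ receives results of $\mathrm{Backup}_\tau$.
- $\overline{\mathcal I}_\tau$ receives responses whose tuple comes from $\mathrm{Backup}_{\tau+1}$ or $\mathrm{Lookup}_{\tau+1}$, or is null if $\tau=H-1$.

**Lemma 1** (Proof in App. A.1). *Every tuple $k=\langle c,\nu,\psi\rangle$ created at depth $\tau$ satisfies*

$$
V_\tau(\sigma,\beta^1_{\tau:},\psi)\le f_k(\sigma)\qquad\text{for all }\sigma\text{ and }\beta^1_{\tau:}.\tag{8}
$$

*Moreover, $\|\nu\|_\infty$ is bounded by a constant that depends only on the game and the $\lambda_t$.*

#### 3.1.2 Extracting a NES

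**Proposition 3.1.** *Suppose that $\overline V_0(\sigma_0)-\underline V_0(\sigma_0)\le\epsilon$. Let $\psi^2$ and $\psi^1$ be the strategies of tuples attaining $\overline V_0(\sigma_0)$ and $\underline V_0(\sigma_0)$, respectively. Then $V^*_0\in[\underline V_0(\sigma_0),\overline V_0(\sigma_0)]$, and $(\psi^1,\psi^2)$ is an $\epsilon$-NES.*

*Proof.* By (8), every strategy played against $\psi^2$ yields at most $\overline V_0(\sigma_0)$. By symmetry, every strategy played against $\psi^1$ yields at least $\underline V_0(\sigma_0)$. So $V_0^*$ and the return of $(\psi^1,\psi^2)$ both lie in the interval, and no deviation gains more than its length. ∎

### 3.2 HSVI for zs-POSGs

#### 3.2.1 Algorithm

In Algorithm 1, LPs are solved exactly and ties are broken arbitrarily.

---

**Algorithm 1: zs-oMG-HSVI**

1. Initialize the upper and lower sets.
2. **While** $\overline V_0(\sigma_0)-\underline V_0(\sigma_0)>\epsilon$, call Explore$(\sigma_0,0)$.
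3. **Return** both bounds at $\sigma_0$ and the strategies of Proposition 3.1.

**Explore**$(\sigma,\tau)$:

4. **If** $\overline V_\tau(\sigma)-\underline V_\tau(\sigma)\le thr(\tau)$, **return** the upper and lower $\mathrm{Lookup}_\tau(\sigma)$.
5. **If** $\tau<H-1$, pick $\beta^1\in\arg\max\overline W_\tau(\sigma,\cdot)$ and $\beta^2\in\arg\min\underline W_\tau(\sigma,\cdot)$, then set $(\overline k,\underline k)\leftarrow$ Explore$(T(\sigma,\beta^1,\beta^2),\tau+1)$.
6. **Else**, let $(\beta^1,\beta^2)$ be a saddle point of $r(\sigma,\cdot,\cdot)$, and let $\overline k,\underline k$ be null.
7. Insert $\langle\beta^2,\overline k\rangle$ in $\overline{\mathcal I}_\tau$ and $\langle\beta^1,\underline k\rangle$ in $\underline{\mathcal I}_\tau$.
8. Compute the upper and lower $\mathrm{Backup}_\tau(\sigma)$, add them to $\overline{\mathcal J}_\tau$ and $\underline{\mathcal J}_\tau$, and **return** them.

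---

**The last transition.** In the pseudo-code of [DBDS], a call that passes the test of line 4 does nothing, so the last transition of that trajectory leaves no response. The convergence proof there assumes otherwise. The first lemma of its App. E.2.1 inserts the decision rules of this transition, with vectors satisfying $\sigma^m\cdot\nu=\overline V(\sigma)$ (and its mirror image) at the final state $\sigma$. By (7), lines 4 and 7 carry out that insertion. It cannot be dropped.

*Example 1.* Take a single state, $H=2$ and $\gamma=1$. Player 2 picks $a^2\in\{0,1\}$, pays $a^2$, and observes nothing. Player 1 has a single action and observes $a^2$. Thus $V^*_0=0$. Take $\lambda_0=1$, $\lambda_1=\frac12$, $\epsilon=\frac54$ and $\rho=\frac1{20}$. These parameters are admissible in [DBDS], and its threshold (recalled below) is $thr(1)=\frac{23}{20}$.

In every reachable occupancy state at depth 1, each player's history determines the other's. The norm in (3) therefore vanishes, and the initial gap is $1<thr(1)$. So every trajectory stops there. Without the insertion, $\overline{\mathcal I}_0$ only ever contains the uniform response, and every backup at the root gives $\frac12+1$. The root gap stays at least $\frac32>\epsilon$ forever.

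**Setting $\rho$.** For $\gamma>0$, [DBDS] uses

$$
thr(\tau)=\gamma^{-\tau}\epsilon-\sum_{i=1}^\tau2\rho\lambda_{\tau-i}\gamma^{-i},
$$

with a radius $\rho>0$ small enough to keep the thresholds positive. We only need

$$
thr(0)=\epsilon>0\qquad\text{and}\qquad\gamma^\tau thr(\tau)<\epsilon\quad\text{for }1\le\tau<H.\tag{9}
$$

The formula above gives $\gamma^\tau thr(\tau)\le\epsilon-2\rho\lambda_0$ for $\tau\geq1$, so it satisfies (9) for *every* $\rho>0$ when $\lambda_0>0$. If $\lambda_0=0$, the reward is constant and the loop is never entered. If $\gamma=0$, any real thresholds at depths $\tau\ge1$ satisfy (9).

#### 3.2.2 Finite-Time Convergence

**Theorem 3.2** (cf. [DBDS, Thm. 3.9]; proof in App. B). *For every finite-horizon zs-POSG and all thresholds satisfying (9), Algorithm 1 stops after finitely many iterations. It returns an interval of length at most $\epsilon$ that contains $V^*_0$, together with an $\epsilon$-NES.*

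The idea is the following. Responses range over a compact set, so all but finitely many of them nearly duplicate an older one. The older one was already taken into account when the greedy rule was selected. The upper backup is then at most the reward plus the discounted upper value at the next depth, up to a small error, and symmetrically for the lower backup. Both follow the same trajectory, so the rewards cancel in their difference. The slack in (9) absorbs the errors.

## 4 Comparison with Earlier Arguments

### 4.1 Covering Occupancy Space

The closest work is [DBDS]. To justify its bounds, it relies on a minimax theorem for subgames, a Bellman optimality equation, the concavity and convexity of the optimal value function, and the Lipschitz continuity of that function. Lemma 1 uses none of these, because (8) concerns a fixed strategy. Its proof is a condensed form of the estimates for fixed strategies in Apps. D.1.3 and D.3.2 of [DBDS].

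For termination, [DBDS] follows Horák et al. [2017]. It argues, by induction on the depth, that an update closes the gap in a ball around the updated state. This requires a Lipschitz constant for the approximations, matched to the thresholds. Our termination proof has no such induction, and it uses no continuity of $\overline V_\tau$ or $\underline V_\tau$ to transfer a bound between visited states.

It also settles a point that the covering argument leaves open. In App. E.2.1 of [DBDS], one lemma controls $\overline W_\tau$ at the selected rule *after* the insertion. The next bounds the backup by $\overline W_\tau$ at that rule *before* the insertion. The two are then chained, although these quantities differ in general. Closeness of occupancy states cannot control the difference, since at depth 0 all visited states coincide. Closeness of responses does control it, through the term $\delta$ in (10) below.

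### 4.2 Cutting Planes and Double Oracles

The principle that new constraints drawn from a compact family must eventually resemble old ones is classical. It underlies the convergence of the cutting-plane method [Kelley, 1960] and of the double-oracle algorithm in continuous games [Adam et al., 2021]. Accumulating errors along a forward trajectory is likewise standard in dual dynamic programming (see, e.g., Lan [2022]). A resemblance between HSVI and double oracles is already noted in the experiments of [DBDS]. Our contribution is to show that these ideas, applied to the stored responses, are enough to prove termination.

## 5 Discussion

The convergence of zs-oMG-HSVI follows from one backward induction, one use of compactness, and one telescoping sum. The theory of optimal subgame values explains how the bounds were designed, but their correctness does not depend on it. The radius $\rho$ only serves to make the inequalities in (9) strict.

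Like the original theorem, our result concerns finite horizons and makes no claim of efficiency. The proof bounds the number of iterations by one plus the total number of cells in Step 1 of App. B. This count involves the spaces of responses, and we do not claim a bound in terms of $\rho$-balls in occupancy space. The proof also uses that responses are never deleted, so pruning would need a separate argument.

## References

- L. Adam, R. Horčík, T. Kasl, T. Kroupa. Double oracle algorithm for computing equilibria in continuous games. *AAAI*, 2021. arXiv:2009.12185.
- B. Bošanský, C. Kiekintveld, V. Lisý, M. Pěchouček. An exact double-oracle algorithm for zero-sum extensive-form games with imperfect information. *JAIR* 51, 2014.
- A. Delage, O. Buffet, J. Dibangoye. HSVI for zs-POSGs using concavity, convexity and Lipschitz properties. arXiv:2110.14529, 2021.
- **[DBDS]** A. Delage, O. Buffet, J. S. Dibangoye, A. Saffidine. HSVI can solve zero-sum partially observable stochastic games. arXiv:2210.14640, 2022. Journal version in *Dynamic Games and Applications*, 2023.
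- J. S. Dibangoye, C. Amato, O. Buffet, F. Charpillet. Optimally solving Dec-POMDPs as continuous-state MDPs. *JAIR* 55, 2016.
- E. C. Escudie, M. Sabatelli, O. Buffet, J. S. Dibangoye. ε-optimally solving two-player zero-sum POSGs. *NeurIPS*, 2025. arXiv:2511.11282.
- E. C. Escudie, M. Sabatelli, J. S. Dibangoye. An ε-optimal sequential approach for solving zs-POSGs. arXiv:2602.24092, 2026.
- K. Horák, B. Bošanský. Solving partially observable stochastic games with public observations. *AAAI*, 2019.
- K. Horák, B. Bošanský, M. Pěchouček. Heuristic search value iteration for one-sided partially observable stochastic games. *AAAI*, 2017.
- J. E. Kelley. The cutting-plane method for solving convex programs. *Journal of the SIAM* 8, 1960.
- D. Koller, N. Megiddo, B. von Stengel. Efficient computation of equilibria for extensive two-person games. *Games and Economic Behavior* 14, 1996.
- H. W. Kuhn. Extensive games and the problem of information. *Contributions to the Theory of Games II*, 1953.
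- G. Lan. Complexity of stochastic dual dynamic programming. *Mathematical Programming*, 2022. arXiv:1912.07702.
- H. B. McMahan, G. J. Gordon, A. Blum. Planning in the presence of cost functions controlled by an adversary. *ICML*, 2003.
- J. von Neumann. Zur Theorie der Gesellschaftsspiele. *Mathematische Annalen* 100, 1928.
- T. Smith, R. Simmons. Point-based POMDP algorithms: improved analysis and implementation. *UAI*, 2005.
- A. Wiggers, F. Oliehoek, D. Roijers. Structure in the value function of two-player zero-sum games of incomplete information. *ECAI*, 2016.
- M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. *NIPS*, 2007.

## A From Bounds to Strategies

### A.1 Proof of Lemma 1

**Inequality (8).** For fixed strategies, $V_\tau$ has the form $\sigma\mapsto\sigma\cdot v$, where all entries of $v$ lie within $\lambda_\tau$ of one constant. This constant cancels in the difference of two distributions, so

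$$
V_\tau(\sigma,\beta^1_{\tau:},\psi)\le V_\tau(\sigma^mc,\beta^1_{\tau:},\psi)+\lambda_\tau\|\sigma-\sigma^mc\|_1 .
$$

It therefore suffices to prove that $V_\tau(mc,\beta^1_{\tau:},\psi)\le m\cdot\nu$ for every $m$. We use backward induction on $\tau$. The claim is immediate for the null tuple and for initial tuples.

For a backup, condition on the response $w$ drawn by $\psi$. Apply (2), then (8) at depth $\tau+1$, then (5):

$$
V_\tau(mc,\beta^1_{\tau:},\psi)\le\sum_w\psi(w)\,Q_w(mc,\beta^1_\tau)\le m\cdot\nu_\psi .
$$

Thus every member of $\overline{\mathcal J}_\tau$ satisfies (8). For a lookup based on $\tilde k\in\overline{\mathcal J}_\tau$, this and (7) give $V_\tau(mc,\beta^1_{\tau:},\psi)\le f_{\tilde k}(mc)=m\cdot\nu$.

**Boundedness.** Let $R=\max|r|$, $\Lambda=\max_t\lambda_t$ and $B_\tau=(H-\tau)(R+4\Lambda)$. We show that $\|\nu\|_\infty\le B_\tau$ at depth $\tau$. This holds at depth $H$. Assume it at depth $\tau+1$.

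Two distributions are at distance at most 2, so responses at depth $\tau$ satisfy $|Q_w|\le R+B_{\tau+1}+2\Lambda=B_\tau-2\Lambda$. The same bound then holds for the entries of $M^c$, hence for backups. It also holds for the initial vector, so it holds throughout $\overline{\mathcal J}_\tau$. A lookup changes the entries of a vector from $\overline{\mathcal J}_\tau$ by at most $2\Lambda$. ∎

### A.2 Strategy Conversion

This standard construction [Kuhn, 1953] is needed only if the output is wanted in behavioral form.

For a behavioral strategy of player $i$, let $rw(\theta^i)$ be the product of the probabilities it gives to her actions along $\theta^i$. Let $rw(\theta^i,a^i)$ include the factor for one more action $a^i$. For a lottery, average these weights, and set

$$
\beta^i(a^i|\theta^i)=rw(\theta^i,a^i)/rw(\theta^i),
$$

choosing any distribution when the denominator is zero. Since $rw(\emptyset)=1$ and $rw(\theta^i,a^i,z^i)=rw(\theta^i,a^i)$, the products telescope, and $\beta^i$ has exactly the averaged weights. By (1) and (2), the return from $\sigma_0$ is linear in each player's weights. So $\beta^i$ and the lottery have the same return against every opponent.

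## B Finite-Time Convergence

*Proof of Theorem 3.2.* By Proposition 3.1, it is enough to show that the loop ends. Using (9), choose $\eta\in(0,\epsilon]$ such that $\gamma^\tau thr(\tau)\le\epsilon-\eta$ for $1\le\tau<H$, and put $\delta=\eta/(2H)$.

Call the insertion of a response $w$ at line 7 *redundant* if the set receiving it already contains some $w'$ with $|Q_w-Q_{w'}|\le\delta$ everywhere.

**Step 1: all but finitely many insertions are redundant.** Fix a set $\overline{\mathcal I}_\tau$. The function $Q_w$ depends on $w$ only through $(\beta^2,c,\nu)$. By Lemma 1, this triple stays in a fixed compact set $K$. By (1), (3) and (4), $Q_w(\sigma,\beta^1)$ is jointly continuous in the triple and in $(\sigma,\beta^1)$, which also ranges over a compact set.

By uniform continuity, $K$ splits into finitely many cells such that $|Q_w-Q_{w'}|\le\delta$ everywhere whenever the triples of $w$ and $w'$ share a cell. Only the first insertion in each cell can fail to be redundant. The same holds for each $\underline{\mathcal I}_\tau$.

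**Step 2: an iteration whose insertions are all redundant is the last one.** Let $\sigma_0,\dots,\sigma_n$ be the states on which it calls Explore. Let $u_\tau$ and $l_\tau$ be the values at $\sigma_\tau$ of the functions defined by the upper and lower tuples that the call at depth $\tau$ returns.

Fix $\tau<n$. Let $\beta^1,\beta^2$ be the rules selected at line 5, and let $w$ be the response inserted in $\overline{\mathcal I}_\tau$. Write $\overline W^{\rm old}$ and $\overline W^{\rm new}$ for $\overline W_\tau$ before and after this insertion. Deeper calls do not modify $\overline{\mathcal I}_\tau$, so $\beta^1$ maximizes $\overline W^{\rm old}(\sigma_\tau,\cdot)$. Therefore

$$
\begin{aligned}
u_\tau&=\max_{\beta}\overline W^{\rm new}(\sigma_\tau,\beta)&&\text{by (6)}\\
&\le\overline W^{\rm old}(\sigma_\tau,\beta^1)&&\text{as }\overline W^{\rm new}\le\overline W^{\rm old}\text{ and }\beta^1\text{ is greedy}\\
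&\le Q_w(\sigma_\tau,\beta^1)+\delta&&\text{by redundancy}\\
&=r(\sigma_\tau,\beta^1,\beta^2)+\gamma u_{\tau+1}+\delta&&\text{by (4).}
\end{aligned}\tag{10}
$$

Symmetrically, $l_\tau\ge r(\sigma_\tau,\beta^1,\beta^2)+\gamma l_{\tau+1}-\delta$. Subtracting cancels the reward, and iterating over $\tau<n$ gives

$$
u_0-l_0\le\gamma^n(u_n-l_n)+2n\delta\le\gamma^n(u_n-l_n)+\eta .
$$

The call at depth $n$ makes no recursive call, which leaves two cases.

- It returns at line 4. Then $n\ge1$, because the root gap exceeded $\epsilon=thr(0)$. By (7), $u_n-l_n\le thr(n)$.
- It computes a saddle point $(\beta^1,\beta^2)$ at line 6 and inserts both rules. By (6) and its mirror image,
$$
u_n\le\max_\beta r(\sigma_n,\beta,\beta^2)=\min_\beta r(\sigma_n,\beta^1,\beta)\le l_n .
$$

In both cases $\gamma^n(u_n-l_n)\le\epsilon-\eta$, so $u_0-l_0\le\epsilon$. The root call adds its tuples to $\overline{\mathcal J}_0$ and $\underline{\mathcal J}_0$. Hence $\overline V_0(\sigma_0)-\underline V_0(\sigma_0)\le u_0-l_0\le\epsilon$, and the loop ends.

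By Step 2, every iteration other than the last makes a non-redundant insertion. By Step 1, there are only finitely many such insertions. Since each iteration solves finitely many LPs, the algorithm stops in finite time. ∎
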